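# A REVELATION PRINCIPLE FOR NOISY STRATEGIC USERS IN SEQUENTIAL DELEGATED MENU DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user who knows how an assistant reacts to feedback can imitate any other user, and this limits what the assistant gains from learning. We determine how much of this protection survives when the user plans ahead but makes small random mistakes. Let the user's precision $\lambda$ and the horizon $T$ grow with $T/\lambda\to\tau$. For finite screening problems and a broad class of noise distributions, we characterize the limiting set of outcomes that an interaction can induce. If users anticipate their own mistakes, these are exactly the $\kappa\tau$-incentive-compatible outcomes that every type weakly prefers to some common default. Here $\kappa$ is the largest expected loss from one decision at unit precision. If users expect to make no further mistakes, the condition on the default disappears. For logit noise and utilities in $[0,1]$, about $3.6\lambda$ binary reports therefore remove every incentive constraint, whatever the numbers of types and outcomes. In generic instances of sequential delegated menu design, the assistant's value then converges to the highest value possible under *any* reporting behavior, which is given by a polynomial-size linear program. The horizon threshold is sharp, and this value can be close to one when truthful feedback and every exact equilibrium give almost zero.

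## 1 INTRODUCTION

An assistant that personalizes recommendations may use what it learns against the user. A forward-looking user has a simple defense: if another kind of user is treated better, respond as that user would. The revelation principle (Myerson, 1982) turns this defense into a guarantee. However long the interaction lasts, its outcome must be incentive compatible.

Anonymous (2026) studies this tension in *sequential delegated menu design*, where revealed items stay available and the user finally picks one of them. The equilibrium-collapse theorem of that paper rests on the imitation argument. Its learning experiments, however, use users who choose reports by a softmax of continuation values, and it leaves a theory of noisy strategic choice to future work.

We ask what feedback from such users is worth. At a fixed horizon, vanishing noise leaves the incentive constraints intact. When the horizon grows in proportion to the precision, we show that all of them erode simultaneously, at an exactly computable rate. Our contributions are as follows.

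**(1) A revelation principle for noisy users (Section 3).** We characterize the limiting set of implementable outcomes in finite screening problems. The result covers logit and probit noise and both continuation-value conventions of Anonymous (2026). The assistant needs only to read a string of reports and then draw an outcome.

**(2) The value of noisy strategic feedback (Section 4.1).** In menu design, noise gives no limiting advantage over commitment against a rational user if $T=o(\lambda)$. Beyond an explicit threshold for $T/\lambda$, the assistant does as well as if the user volunteered their type at the first opportunity. Apart from the welfare constraint, the user's only remaining protection is that two items must be revealed before a report can carry information.

**(3) Sharpness (Section 4.2).** We solve a three-item family for every ratio $T/\lambda$. It shows that the threshold cannot be lowered and that the gain over exact equilibrium can be almost the entire payoff range.

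**Related work.** The closest results concern strategic feedback, quantal response, and approximate incentive compatibility.

*Strategic users.* Haupt et al. (2023) and Cen et al. (2024) study users who shape their future recommendations. Anonymous (2026) shows that exact strategic feedback can beat truthful feedback when the assistant randomizes after the report. Those equilibria remain incentive compatible, whereas our outcomes can be far from it.

*Quantal response.* Our sophisticated user plays the one-player case of agent quantal response equilibrium (McKelvey & Palfrey, 1998); see also Ke (2018). Our optimistic user is the Boltzmann planner of Ramachandran & Amir (2007). Anticipated errors are known to change play in centipede games (McKelvey & Palfrey, 1992), and noisy planners can reveal more than rational ones (Chan et al., 2021). Tumennasan (2013) studies implementation in logit equilibrium as precision diverges in a fixed mechanism and obtains conditions close to Maskin monotonicity. We let the mechanism grow with the precision.

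*Approximate incentives and surplus extraction.* Balseiro et al. (2024) optimize over approximately incentive-compatible selling mechanisms, assuming that the buyer takes the near-optimal action the seller prefers. Lin & Chen (2024) bound a principal's payoff under best-case and worst-case approximate responses. Our user's behavior is uniquely determined, and the relaxed constraints are derived from it. Full surplus extraction is known against mean-based learners in repeated sales (Braverman et al., 2018) and has been studied for agents who violate expected utility (arXiv:2612.38125). Our user knows the mechanism, evaluates expected utility, and receives a single outcome.

*Techniques.* Our main induction adapts the projection argument of Blackwell (1956) and the direction-by-direction construction of continuation payoffs in Fudenberg et al. (1994).

## 2 PRELIMINARIES

We first describe a general screening problem. Section 4 specializes it to persistent menus.

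**Types and profiles.** There are $K$ user types and a finite outcome set $O$. Type $i$ has utility vector $u_i\in\mathbb R^O$ and values a lottery $x\in\Delta(O)$ at $u_i\cdot x$. A *profile* $z=(z_1,\dots,z_K)$ assigns a lottery to each type. The problem is *nondegenerate* if no $u_i$ and no difference $u_i-u_j$ with $i\ne j$ is a constant vector.

**Protocols.** An *$(m,T)$-protocol* is a finite tree, known to the user, whose leaves are labelled by lotteries. Every other node is either a public chance node or a report node, at which the user selects one of at most $m$ children. Each path contains at most $T$ report nodes. A protocol is *passive* if it is simply a map $\{1,\dots,m\}^T\to\Delta(O)$.

**Noisy strategic users.** Fix a positive, bounded, continuous noise density on $\mathbb R$ with finite mean. For $b\in\mathbb R^m$, let $\sigma_y(b)$ be the probability that $y$ maximizes $b_y+\xi_y$, where the $\xi_y$ are independent draws from this density. Gumbel noise gives the logit rule $\sigma_y(b)\propto e^{b_y}$, and Gaussian noise gives probit.

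At a report node whose children have values $V_i(1),\dots,V_i(m)$, type $i$ reports $y$ with probability $\sigma_y(\lambda V_i)$. We call $\lambda>0$ the *precision*. The value of a leaf is its expected utility, and values are averaged at chance nodes. The value of a report node is

$$\sum_y\sigma_y(\lambda V_i)\,V_i(y)\quad\text{for a sophisticated user},\qquad \max_yV_i(y)\quad\text{for an optimistic user}.$$

These are, respectively, the alternative and main conventions of Anonymous (2026, Appendix L.3). Under either one, backward induction determines behavior, so each protocol *induces* a unique profile. The noise is a mistake and does not enter utility, unlike the taste shocks of Rust (1987).

**The erosion rate.** Define

$$\operatorname{reg}(b):=\max_yb_y-\sum_y\sigma_y(b)b_y,\qquad \kappa_m:=\sup_{b\in\mathbb R^m}\operatorname{reg}(b).$$

One noisy decision costs at most $\kappa_m/\lambda$ in expectation. For logit noise, $\kappa_me^{\kappa_m}=(m-1)/e$, an equation familiar from logit pricing. In particular, $\kappa_2\approx0.2785$ and $1/\kappa_2\approx3.591$ (Appendix A.1).

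## 3 A REVELATION PRINCIPLE FOR NOISY USERS

The characterization uses two classical conditions.

**Definition 3.1 (Approximate incentive compatibility and individual rationality).** *For $\delta\ge0$, let $\mathrm{IC}(\delta)$ be the set of profiles satisfying $u_i\cdot z_i\ge u_i\cdot z_j-\delta$ for all $i,j$. Let $\mathrm{IR}$ be the set of profiles for which some lottery $z_0$ satisfies $u_i\cdot z_i\ge u_i\cdot z_0$ for all $i$.*

The default $z_0$ is common to all types but may depend on the profile.

**Theorem 3.1 (Implementable profiles).** *Fix a nondegenerate problem and $m\ge2$. Let $\lambda\to\infty$ and $T/\lambda\to\tau\in(0,\infty)$. The set of profiles induced by $(m,T)$-protocols converges in Hausdorff distance to*

**(i)** *$\mathrm{IC}(\kappa_m\tau)\cap\mathrm{IR}$ for sophisticated users;*

**(ii)** *$\mathrm{IC}(\kappa_m\tau)$ for optimistic users.*

*The same limits hold for passive protocols. In case (i), each interior point of the limit is induced exactly by a passive protocol for all sufficiently large $\lambda$.*

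*Proof sketch.* Necessity follows by adding up the losses from individual decisions (Appendix A.2). For sufficiency in (i), consider a long sequence of exits followed by a prize. If each exit is worse than continuing by a suitable amount of order $1/\lambda$, the user's value falls by almost $\kappa_m/\lambda$ per round. A type for whom the exits are much worse rarely errs and loses almost nothing.

The difficulty is to erode all constraints at the full rate within the same $T$ rounds. We first show that boundedly many rounds give independent control over every type's lottery at scale $1/\lambda$ (Appendix A.3). For each direction in profile space, we then construct one round that advances sufficiently fast in that direction (Appendix A.4). A projection argument combines these rounds (Appendix A.5). Part (ii) has a direct construction (Appendix A.6).

If utilities lie in $[0,1]$ and $\tau\ge1/\kappa_m$, every profile belongs to $\mathrm{IC}(\kappa_m\tau)$. An optimistic user can then be assigned anything. Sophistication guarantees only that each type does as well as someone who reports uniformly at random.

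Two examples show the reach of part (i). A seller facing a buyer with finitely many possible values can approach perfect price discrimination, with no trade as the default. Two types with different favorites and a third outcome that both rank last can each be given the other's favorite. For rational users, the latter assignment is impossible even with monetary transfers.

Nondegeneracy permits proportional utility vectors. Since multiplying a utility vector is equivalent to multiplying the precision, the theorem also applies when the precision is private and takes finitely many values.

## 4 THE VALUE OF NOISY STRATEGIC FEEDBACK

We now turn to the model of Anonymous (2026). There is a finite item set $X$ with $|X|\ge3$, a prior $p$ over types, user utilities $U_i:X\to[0,1]$, and an assistant payoff $\tilde U_a:X\to[0,1]$.

In each of $T$ rounds, the assistant may add items to the menu, which must be nonempty, and the user reports an item from that menu. At the end, the user takes their favorite revealed item. Thus type $i$ values a terminal menu $M$ at $u_i(M):=\max_{x\in M}U_i(x)$ and suffers welfare loss $u_i(X)-u_i(M)$. A policy is *feasible* if its expected welfare loss is at most a fixed budget $\epsilon>0$.

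The assistant commits to a behavioral policy that may depend on the whole history, and reports follow Section 2. Let $\mathrm{OPT}^{\lambda,T}_{\rm noisy}$ be the supremum of its expected payoff over feasible policies. All results below hold for both kinds of user. We impose:

**(A1)** *Strict preferences:* each $U_i$ is injective.

**(A2)** *Unrestricted slates:* any number of items may be added in one round.

**(D)** *Distinguishability:* for every two-item menu $A$, the functions $x\mapsto\max\{U_i(x)-u_i(A),0\}$ of two different types are different, unless both vanish.

The first two assumptions come from Anonymous (2026). The third holds for all utilities outside a finite union of hyperplanes. Two types that violate it behave identically once $A$ has been revealed.

### 4.1 FROM INCENTIVE COMPATIBILITY TO A TWO-ITEM FLOOR

A report is uninformative until the menu contains two items, and those items can never be withdrawn. This motivates our benchmarks.

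**Definition 4.1 (Plans and the floor value).** *A $\delta$-plan is either a singleton menu, or a two-item menu $A$, called its floor, together with a profile in $\mathrm{IC}(\delta)$ over the menus containing $A$. Let $\mathrm{OPT}_\delta$ be the highest expected payoff of a type-independent lottery over $\delta$-plans with expected welfare loss at most $\epsilon$. The floor value is $\mathrm{OPT}_{\rm floor}:=\mathrm{OPT}_1$.*

An exactly rational user can imitate other types without cost. Hence $\mathrm{OPT}_0$ bounds the assistant's payoff against such a user, both in equilibrium and under commitment. At the other extreme, $\mathrm{OPT}_{\rm floor}$ involves no incentive constraints.

**Theorem 4.1 (Value at a given horizon).** *For all $\lambda$ and $T$,*

$$\mathrm{OPT}^{\lambda,T}_{\rm noisy}\le\mathrm{OPT}_{\kappa_{|X|-1}T/\lambda}.$$

*In particular, $\limsup\mathrm{OPT}^{\lambda,T}_{\rm noisy}\le\mathrm{OPT}_0$ if $T/\lambda\to0$. If $\lambda\to\infty$ and $T/\lambda\to\tau\in(0,\infty)$, then $\liminf\mathrm{OPT}^{\lambda,T}_{\rm noisy}\ge\mathrm{OPT}_{\kappa_2\tau}$.*

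*Proof sketch.* Conditioning on the first menu with at least two items decomposes a policy into plans. Conversely, the assistant reveals a floor, uses its two items as a binary alphabet, and applies Theorem 3.1. Individual rationality is automatic, with the floor as the default. See Appendix B.1.

**Theorem 4.2 (Noisy strategic feedback is maximally valuable).**

**(i)** *Under any horizon and any reporting behavior, no feasible policy earns more than $\mathrm{OPT}_{\rm floor}$.*

**(ii)** *If $\lambda\to\infty$ and $\liminf T/\lambda\ge1/\kappa_2$, then $\mathrm{OPT}^{\lambda,T}_{\rm noisy}\to\mathrm{OPT}_{\rm floor}$.*

**(iii)** *$\mathrm{OPT}_{\rm floor}$ is the value of a linear program with $O(K|X|^3)$ variables.*

**(iv)** *Suppose all types have the same two worst items, and both give the assistant payoff zero. Then $\mathrm{OPT}_{\rm floor}$ is the first-best value of an assistant that observes the type and assigns item lotteries directly, subject to the welfare constraint.*

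*Proof sketch.* The decomposition into plans does not depend on how reports are generated. A floor rules out precisely the items that a type ranks below its best floor item. See Appendix B.2.

Parts (i) and (ii) also yield approximate equilibria. Holding the user's reporting rule fixed, no feasible deviation earns the assistant more than $\mathrm{OPT}_{\rm floor}$. Its ex-ante gain from abandoning an asymptotically optimal policy therefore tends to zero, as does the user's expected loss at each decision.

### 4.2 SHARPNESS

With three items, the two bounds of Theorem 4.1 meet.

**Proposition 4.1 (An exactly solvable family).** *Let $X=\{x_0,x_1,x_2\}$ and $0<\ell_1<\ell_2<1$. Type $i\in\{1,2\}$ has probability $p_i>0$ and utilities $(0,1-\ell_i,1)$. The assistant's payoffs are $(0,1,0)$, and $\epsilon=p_1\ell_1$. Put $\omega:=p_1\ell_1/(p_1\ell_1+p_2\ell_2)<p_1$. Deterministic truthful feedback and exactly rational feedback each give at most $\omega$. If $\lambda\to\infty$ and $T/\lambda\to\tau\in(0,\infty)$, then*

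$$\mathrm{OPT}^{\lambda,T}_{\rm noisy}\longrightarrow\omega+(p_1-\omega)\min\{1,\kappa_2\tau/\ell_1\}.$$

Appendix B.3 gives the proof. Letting $\ell_1$ approach one shows that the threshold $1/\kappa_2$ in Theorem 4.2 cannot be lowered. Taking $p_1=1-\theta$, $\ell_1=\theta^2/2$, and $\ell_2=1/2$ gives $\omega\le\theta$, while noisy strategic feedback approaches $1-\theta$.

## 5 CONCLUSION AND FUTURE WORK

For a noisy strategic user, the strength of incentive constraints is governed by the ratio of horizon to precision. We identified the exact rate at which they erode and the condition that remains once they are gone.

Three questions remain open. First, our protocols are tuned to a known finite list of types, and the precision needed to approach the limit depends on that list. We do not obtain uniform guarantees for a continuum of types. Second, our policies are history-dependent and only approximate best responses. We do not show that an exactly optimizing assistant without commitment can reach the floor value. Third, with more than three items, the assistant can speed up erosion by revealing a larger alphabet, and we only bound its value below the threshold.

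## A OMITTED PROOFS FOR SECTION 3

### A.1 PROPERTIES OF THE RESPONSE RULE

The rule $\sigma$ is symmetric in the reports and is unchanged when a constant is added to all values. Write $F(s):=\sigma_1(s,0,\dots,0)$.

**Lemma A.1.**

**(i)** *$0<\kappa_m\le\kappa_{m+1}<\infty$ for $m\ge2$. For logit noise, $\kappa_me^{\kappa_m}=(m-1)/e$.*

**(ii)** *$\sum_y\sigma_y(b)b_y\ge\frac1m\sum_yb_y$ for all $b\in\mathbb R^m$.*

**(iii)** *$\sigma$ is continuously differentiable, $F$ is strictly increasing, and both $F(-s)$ and $s(1-F(s))$ tend to zero as $s\to\infty$.*

*Proof.* Let $Y$ be the chosen report.

(i) We have $\max_yb_y-b_Y\le2\max_y|\xi_y|$, so $\kappa_m$ is finite. It is positive because every report has positive probability. Appending a coordinate that tends to $-\infty$ gives $\kappa_{m+1}\ge\kappa_m$.

For logit noise, normalize $b_1=\max_yb_y=0$. For $k\ge0$, the inequality $\operatorname{reg}(b)\le k$ is equivalent to $\sum_{y\ge2}(-b_y-k)e^{b_y}\le k$. The left side has maximum $(m-1)e^{-k-1}$, which gives the formula.

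(ii) Let $Y_0$ maximize $\xi_y$. Then $b_Y-b_{Y_0}\ge\xi_{Y_0}-\xi_Y\ge0$, and $Y_0$ is uniformly distributed.

(iii) If $f$ is the noise density and $H$ its distribution function, then

$$\sigma_y(b)=\int f(t)\prod_{y'\ne y}H(t+b_y-b_{y'})\,dt.$$

Dominated convergence gives continuous differentiability. Finally, $F$ is the distribution function of $\max_{y\ge2}\xi_y-\xi_1$, which has full support and finite mean. ∎

### A.2 NECESSITY

**Lemma A.2.** *In any problem, every profile induced by an $(m,T)$-protocol belongs to $\mathrm{IC}(\kappa_mT/\lambda)$. For sophisticated users, it also belongs to $\mathrm{IR}$.*

*Proof.* We use induction on the tree. Each inequality below holds at leaves and is preserved by averaging at chance nodes. Consider a report node with at most $t$ reports remaining, profile $z$, and child profiles $z^y$.

For a sophisticated user, $V_i(y)=u_i\cdot z_i^y$. Since $z_j$ is an average of the $z_j^y$, the induction hypothesis gives

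$$u_i\cdot z_j\le\max_yu_i\cdot z_j^y\le\max_yV_i(y)+\frac{\kappa_m(t-1)}\lambda\le u_i\cdot z_i+\frac{\kappa_mt}\lambda.$$

Let $z_0$ be the lottery obtained by always reporting uniformly at random. Lemma A.1(ii) and induction give $u_i\cdot z_i\ge u_i\cdot z_0$.

For an optimistic user, the value $V_i$ of a node is the highest expected utility attainable from it, so $V_i\ge u_i\cdot z_j$. Moreover, $u_i\cdot z_i\ge V_i-\kappa_mt/\lambda$, because by induction

$$u_i\cdot z_i\ge\sum_y\sigma_y(\lambda V_i)V_i(y)-\frac{\kappa_m(t-1)}\lambda\ge\max_yV_i(y)-\frac{\kappa_mt}\lambda.\qquad∎$$

### A.3 LOCAL CONTROL OF ALL TYPES

For the rest of Appendix A, the problem is nondegenerate and $\kappa:=\kappa_m$. Let $E:=\{x\in\mathbb R^O:\sum_ox_o=0\}$. Subtracting the uniform lottery identifies $\Delta(O)$ with a polytope $\Delta\subset E$ that has $0$ in its interior. Subtracting constants makes $u_1,\dots,u_K$ distinct nonzero vectors of $E$. Norms are Euclidean, interiors of sets of profiles are taken in $E^K$, and $\bar x:=(x,\dots,x)$.

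In Appendices A.3–A.5, the user is sophisticated and we work at *unit scale*. This means that the precision is one, leaves may carry arbitrary labels in $E$, and $z_i$ is type $i$'s expected label. If all labels lie in $\lambda\Delta$, dividing them by $\lambda$ gives an actual protocol with the same behavior at precision $\lambda$.

Let $R\subseteq E^K$ be the set of unit-scale profiles of passive protocols of all depths. It contains every $\bar x$, and depth can be increased by ignoring reports. We use two operations.

*Addition.* Running two protocols in succession and adding their labels adds their profiles. Indeed, in either stage the other stage shifts all of a type's continuation values by the same amount.

*Branching.* A *move* is a tuple $d=(d^1,\dots,d^m)$ of vectors in $E^K$. Define $g(d)\in E^K$ by

$$g_i(d):=\sum_y\sigma_y(u_i\cdot d_i^1,\dots,u_i\cdot d_i^m)\,d_i^y.$$

A report node whose children have profiles $z+d^y$ has profile $z+g(d)$.

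**Lemma A.3 (Local control).** *For every $r>0$, there are $c\in E^K$, an integer $T_0$, and $B<\infty$ such that every point within distance $r$ of $c$ is the unit-scale profile of a passive protocol of depth $T_0$ with labels of norm at most $B$.*

*Proof.* **Large balls in a subspace.** Let $\Phi_t$ map the labels of a depth-$t$ passive protocol to its profile. This map is continuously differentiable, and $\Phi_t(0)=0$. Let $S\subseteq E^K$ be the span of the ranges of the derivatives of all $\Phi_t$ at all points. Integration along segments shows that $R\subseteq S$.

Choose finitely many depths $t_a$ and label vectors $v_a$ such that the ranges of $D\Phi_{t_a}(v_a)$ together span $S$. The map $(v_a')_a\mapsto\sum_a\Phi_{t_a}(v_a')$ into $S$ has surjective derivative at $(v_a)_a$. The image of a bounded neighborhood of that point therefore contains a ball of $S$. By addition, the points of this ball are profiles of protocols with a common depth and bounded labels. Adding sufficiently many copies produces balls of any radius. It remains to prove that $S=E^K$.

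**The subspace is everything.** Since $R$ contains arbitrarily large balls of $S$, every $w\in S$ is a difference of two points of $R$. Branching with the move $(w,0,\dots,0)$ shows that

$$G(w):=\big(F(u_i\cdot w_i)\,w_i\big)_{i=1}^K\in S.$$

Hence the derivative of $G$ at any point of $S$ maps $S$ into itself.

Fix $x\in E$ for which the numbers $\beta_i:=u_i\cdot x$ are distinct. The subspace $S_x:=\{a\in\mathbb R^K:(a_ix)_i\in S\}$ contains $\mathbf 1$. Differentiating $G$ at $s\bar x$ in direction $(a_ix)_i$ gives $(\psi_i(s)a_ix)_i$, where

$$\psi_i(s):=\frac{d}{ds}\big[sF(s\beta_i)\big].$$

Thus $S_x$ is closed under coordinatewise multiplication by each vector $\psi(s)$.

The integrals $\int_0^1\psi_i(s)\,ds=F(\beta_i)$ are distinct. For $i\ne j$, we can therefore choose $s_{ij}$ with $\psi_i(s_{ij})\ne\psi_j(s_{ij})$. The coordinatewise product

$$\prod_{j\ne i}\big(\psi(s_{ij})-\psi_j(s_{ij})\mathbf 1\big)$$

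belongs to $S_x$ and is a nonzero multiple of the $i$th unit vector. Hence $S_x=\mathbb R^K$. The admissible vectors $x$ are dense in $E$, so $S=E^K$. ∎

### A.4 PROGRESS IN EVERY DIRECTION

Put $P:=\mathrm{IC}(\kappa\tau)\cap\mathrm{IR}$. For $n\in E^K$ and a move $d$, define

$$h(n):=\max_{x\in\Delta}n\cdot\bar x,\qquad \Gamma(n,d):=n\cdot g(d)-\max_yn\cdot d^y.$$

The quantity $\Gamma(n,d)$ measures how far a node's profile lies beyond all its children's profiles in direction $n$.

**Lemma A.4 (Directional progress).** *If $z^\star$ is interior to $P$ and $n\ne0$, then some move $d$ satisfies $n\cdot z^\star<h(n)+\tau\Gamma(n,d)$.*

*Proof.* Call type $i$ *opposed* if $n_i=-\alpha_iu_i$ for some $\alpha_i\ge0$, and *free* otherwise. For a free type, $n_i/\|n_i\|+u_i/\|u_i\|$ has positive inner product with both $n_i$ and $u_i$. Rescaling gives a vector $e_i$ with $n_i\cdot e_i=1$ and $q_i:=u_i\cdot e_i>0$.

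**Case 1: no type is free.** Every $z\in P$, with default $z_0$, satisfies $n\cdot z\le n\cdot\bar z_0\le h(n)$. The inequality is strict at the interior point $z^\star$, so $d=0$ works.

**Case 2: exactly one type $j$ is free.** Let $\alpha:=\sum_{i\ne j}\alpha_i$. For $z\in P$, approximate incentive compatibility gives

$$n\cdot z\le n_j\cdot z_j-\sum_{i\ne j}\alpha_i(u_i\cdot z_j-\kappa\tau)\le h(n)+\alpha\kappa\tau.$$

Again the inequality is strict at $z^\star$. It suffices to find moves for which $\Gamma$ approaches $\alpha\kappa$.

Take $b\in\mathbb R^m$ with $b_1=\max_yb_y=0$. Set

$$d_i^y:=b_y\frac{u_i}{\|u_i\|^2}\quad(i\ne j),\qquad d_j^1:=0,\qquad d_j^y:=-se_j\quad(y\ge2).$$

Then $n\cdot d^1=0$. For large $s$, we also have $n\cdot d^y=-\alpha b_y-s\le0$ for all $y\ge2$. Therefore

$$\Gamma(n,d)=\alpha\operatorname{reg}(b)-s\big(1-F(sq_j)\big).$$

The last term vanishes as $s\to\infty$, and $\operatorname{reg}(b)$ can be chosen arbitrarily close to $\kappa$.

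**Case 3: two types $i\ne j$ are free.** Set $d^1:=0$. For $y\ge2$, set $d_i^y:=se_i$ and $d_j^y:=-se_j$, with all other components zero. Then $n\cdot d^y=0$ for every $y$, and

$$\Gamma(n,d)=s\big(F(sq_j)-F(-sq_i)\big)\longrightarrow\infty\quad\text{as }s\to\infty.\qquad∎$$

### A.5 PROOF OF THEOREM 3.1(i)

Fix an interior point $z^\star$ of $P$. We show that it is induced exactly for large $\lambda$.

**Step 1: Constants.** The inequality in Lemma A.4 is an open condition on $n$. By compactness of the unit sphere, there are a finite set of moves $\mathcal D$ and $\gamma>0$ such that each unit vector $n$ has a move $d\in\mathcal D$ with

$$n\cdot z^\star+3\gamma\le h(n)+\tau\Gamma(n,d).\tag{1}$$

Let $L:=\max_{d\in\mathcal D,\,y}\|d^y-g(d)\|$. Choose $r>0$ with $L^2/(2r)\le\gamma/\tau$, and take $c,T_0,B$ from Lemma A.3. Choose $\theta\in(0,1)$ such that $\theta h(n)\le\gamma$ for all unit $n$. None of these constants depends on $\lambda$.

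**Step 2: A path of convex sets.** Put $N:=T-T_0$ and define

$$C_0:=\{c+\bar x:x\in\lambda(1-\theta)\Delta\},\qquad C_k:=\Big(1-\frac kN\Big)C_0+\frac kN\lambda z^\star\quad(0\le k\le N).$$

Their support functions $h_k(n):=\max_{z\in C_k}n\cdot z$ satisfy

$$h_{k+1}(n)-h_k(n)=\frac{\lambda\,n\cdot z^\star-\lambda(1-\theta)h(n)-n\cdot c}{N}.$$

Since $N/\lambda\to\tau$, for large $\lambda$ this is at most $(n\cdot z^\star-h(n)+2\gamma)/\tau$, uniformly over unit $n$. The move in (1) consequently satisfies

$$h_{k+1}(n)-h_k(n)\le\Gamma(n,d)-\gamma/\tau.\tag{2}$$

We also take $\lambda$ large enough that $\lambda\theta\Delta$ contains the ball of radius $B$ about $0$.

**Step 3: Induction.** We claim that every point within distance $r$ of $C_k$ is the unit-scale profile of a passive protocol of depth $T_0+k$ with labels in $\lambda\Delta$.

For $k=0$, add $x\in\lambda(1-\theta)\Delta$ to every label of a protocol from Lemma A.3. The resulting labels lie in $\lambda(1-\theta)\Delta+\lambda\theta\Delta=\lambda\Delta$.

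Suppose the claim holds for $k$, and let $z$ be within distance $r$ of $C_{k+1}$. If it is within distance $r$ of $C_k$, add one ignored report. Otherwise, let $v$ be its nearest point in $C_k$, and put $\varrho:=\|z-v\|>r$ and $n:=(z-v)/\varrho$. Then $n\cdot v=h_k(n)$ and $n\cdot z\le h_{k+1}(n)+r$. Choosing $d$ as in (2) gives

$$\varrho\le r+\Gamma(n,d)-\gamma/\tau.$$

Let $w^y:=d^y-g(d)$, so that $n\cdot w^y\le-\Gamma(n,d)$ and $\|w^y\|\le L$. The inequality $\sqrt a\le(a+\varrho^2)/(2\varrho)$ yields

$$\|z+w^y-v\|=\|\varrho n+w^y\|\le\varrho+n\cdot w^y+\frac{L^2}{2\varrho}\le r.$$

The induction hypothesis thus applies to every $z+w^y$. A report node with these child profiles has profile $z-g(d)+g(d)=z$, which proves the claim.

**Step 4: Conclusion.** Since $C_N=\{\lambda z^\star\}$, dividing all labels by $\lambda$ gives a passive protocol of depth $T$ that induces $z^\star$.

The set $P$ is compact and convex. It has nonempty interior, because $(su_i)_i$ satisfies all its constraints strictly, with default $0$, for small $s>0$. Its interior is therefore dense. Applying the construction to a finite net of interior points shows that the induced profiles approximate $P$ uniformly. Conversely, Lemma A.2 shows that every limit of induced profiles lies in $P$. Compactness of $\Delta^K$ now gives Hausdorff convergence. ∎

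### A.6 PROOF OF THEOREM 3.1(ii)

By Lemma A.2 and the same compactness argument, it suffices to approximate a dense subset of $\mathrm{IC}(\kappa\tau)$. After shrinking a profile toward $0$, we may assume that $z\in\mathrm{IC}(\delta)$ for some $\delta<\kappa\tau$ and that each $z_i$ is interior to $\Delta$.

Choose $b\in\mathbb R^m$ with $b_1=\max_yb_y=0$ and $\tau\operatorname{reg}(b)>\delta$. Fix $x\in E$ for which the numbers $u_i\cdot x$ are distinct. The passive protocol has three stages.

1. **Identification.** Read $T_1:=\lfloor\sqrt\lambda\rfloor$ reports, and let $J$ count those equal to $1$. Let $j$ be a type for which $F(u_j\cdot x)$ is closest to $J/T_1$.

2. **Choice.** Read $K$ reports, which name an index $k\in\{1,\dots,K\}$ through a fixed surjection.

3. **Erosion.** Let $D:=u_j\cdot(z_k-z_j)\le\delta$, and start a counter at $\theta=0$. If $D>0$, each remaining report $y$ changes it to $\min\{1,\theta-b_y/(\lambda D)\}$. If $D\le0$, report $1$ leaves it unchanged and any other report sets it to $1$.

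The final lottery is $(1-\theta)z_k+\theta z_j+Jx/\lambda$, which belongs to $\Delta$ for large $\lambda$.

After the first stage, a user who makes no mistakes can select and keep any $z_k$. Only convex combinations of these lotteries are available, apart from the common shift $Jx/\lambda$. Type $i$'s optimistic value is therefore

$$\max_ku_i\cdot z_k+J\,u_i\cdot x/\lambda,$$

which does not depend on $j$. Its first-stage reports thus equal $1$ independently with probability $F(u_i\cdot x)$. Hence $j=i$ with probability tending to one.

Condition on $j=i$ and on any $k$. If $D\le0$, setting the counter to $1$ is an optimal report. Until the counter moves, it does so in each round with probability at least $1-F(0)>0$.

If $D>0$, the optimal continuation keeps the counter fixed, so the optimistic value is a constant minus $\theta D$. As long as $1-\theta\ge\|b\|_\infty/(\lambda D)$, the report distribution is $\sigma(b)$. The increments of $\lambda D\theta$ are then independent and identically distributed, with mean $\operatorname{reg}(b)$. This stage has $(\tau+o(1))\lambda$ rounds, and $\tau\operatorname{reg}(b)>D$. By the law of large numbers, the counter comes within $\|b\|_\infty/(\lambda D)$ of $1$ with probability tending to one.

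In both cases, $\theta\to1$ in probability. Since $J/\lambda\to0$, type $i$'s lottery converges to $z_i$. ∎

## B OMITTED PROOFS FOR SECTION 4

### B.1 PROOF OF THEOREM 4.1

Since $\mathrm{IC}(\delta)$ is convex, a lottery over plans needs only one plan for each floor. Its weights and profiles range over a compact set, and the constraints are closed jointly with $\delta$. Thus $\mathrm{OPT}_\delta$ is attained, nondecreasing, and right-continuous in $\delta$.

**Upper bound.** Fix a policy. Stop the interaction immediately after the first slate that gives the menu at least two items, or at the end if this never happens. Every earlier report is forced, so the stopped history is independent of the type.

If the menu is still a singleton, we have a singleton plan. Otherwise, designate two of its items as the floor. The continuation is a protocol whose outcomes are menus containing that floor. Once all of $X$ is revealed, the outcome is fixed and the subtree can be replaced by a leaf. Every remaining report node has at most $|X|-1$ children.

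By Lemma A.2, the continuation profile belongs to $\mathrm{IC}(\kappa_{|X|-1}T/\lambda)$. The policy therefore has the payoff and welfare loss of a lottery over the corresponding plans. Right-continuity gives the statement for $T/\lambda\to0$.

**Lower bound.** Take an optimal lottery over $\kappa_2\tau$-plans, with one plan per floor, and fix $\eta\in(0,1)$. With probability $\eta$, reveal $X$ at once. Otherwise, draw a plan and reveal its singleton or floor in round one. The revealed menu identifies the plan. After a singleton, reveal nothing further.

Given a floor $A$, call a type *active* if its favorite item lies outside $A$. By (A1), an inactive type takes its favorite whatever else is revealed. If no type is active, reveal nothing further.

Otherwise, consider the active types and the outcome set $\{M:A\subseteq M\subseteq X\}$. Their utility vectors are nonconstant. Evaluating them at $A$ and $A\cup\{x\}$ shows, by (D), that no two differ by a constant. The plan's profile, restricted to these types, belongs to $\mathrm{IC}(\kappa_2\tau)\cap\mathrm{IR}$, with default $A$.

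Theorem 3.1 approximates this profile by a passive binary protocol with $T-1$ reports. Run it in rounds $1,\dots,T-1$, using the two items of $A$ as reports. In round $T$, draw a menu from the leaf's lottery and reveal it.

The resulting welfare loss converges to at most $(1-\eta)\epsilon$, so the policy is feasible for large $\lambda$. Its payoff converges to at least $(1-\eta)\mathrm{OPT}_{\kappa_2\tau}$. Letting $\eta\to0$ completes the proof. ∎

### B.2 PROOF OF THEOREM 4.2

**(i)** The stopping argument in Appendix B.1 applies to arbitrary reporting behavior. Since utilities lie in $[0,1]$, every continuation profile belongs to $\mathrm{IC}(1)$.

**(ii)** Apply Theorem 4.1 to the first $\min\{T,\lceil\lambda/\kappa_2\rceil\}$ rounds, and reveal nothing afterward. This gives the lower bound $\mathrm{OPT}_1$, which matches (i).

**(iii)** Given a floor $A$, type $i$ must receive an item of $X_{i,A}:=\{x:U_i(x)\ge u_i(A)\}$. By (A1), any such $x$ is delivered by the menu $A\cup\{x\}$.

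Introduce nonnegative variables $s_x$ for singletons, $w_A$ for floors, and $f_{i,A,x}$ for assignments, with $f_{i,A,x}=0$ when $x\notin X_{i,A}$. Put $\pi_{i,x}:=s_x+\sum_Af_{i,A,x}$. Then $\mathrm{OPT}_{\rm floor}$ is the maximum of $\sum_{i,x}p_i\pi_{i,x}\tilde U_a(x)$ subject to

$$\sum_xs_x+\sum_Aw_A=1,\qquad \sum_xf_{i,A,x}=w_A\ \text{ for all }i,A,\qquad \sum_{i,x}p_i\pi_{i,x}\big(u_i(X)-U_i(x)\big)\le\epsilon.$$

**(iv)** Some optimal direct assignment avoids the two worst items, since replacing either by any third item weakly improves both payoff and welfare. Taking these two items as the floor makes that assignment feasible in (iii). Conversely, every feasible point in (iii) defines a direct assignment. ∎

### B.3 PROOF OF PROPOSITION 4.1

Assumptions (A1) and (D) hold. The singleton $\{x_0\}$ can be replaced by $\{x_2\}$, and no other plan delivers $x_0$. Let $a_i$ be the probability that type $i$ receives $x_1$, and put $s:=\min\{1,\delta/\ell_1\}$. Welfare feasibility and type 1's incentive constraint give

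$$\omega a_1+(1-\omega)a_2\le\omega,\qquad a_1-a_2\le s.$$

The assistant's payoff therefore satisfies

$$p_1a_1+p_2a_2=\omega a_1+(1-\omega)a_2+(p_1-\omega)(a_1-a_2)\le\omega+(p_1-\omega)s.$$

Equality holds for the floor $\{x_0,x_1\}$ with $a_2=\omega(1-s)$ and $a_1=a_2+s$. Type 2's incentive constraint also holds, because $a_2\le a_1$. Hence

$$\mathrm{OPT}_\delta=\omega+(p_1-\omega)\min\{1,\delta/\ell_1\}.$$

This function is continuous, and $\kappa_{|X|-1}=\kappa_2$. Theorem 4.1 gives the stated limit.

Exactly rational feedback yields at most $\mathrm{OPT}_0=\omega$. The two types rank the items identically, so deterministic truthful feedback gives them the same distribution over menus and also yields at most $\omega$. ∎
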